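# Minimax Rates for Spatial Effect Maps from Samples and Exact Scores at One Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

A spatial effect map can be distilled from a conditional image generator by sampling it or by evaluating its score at a fixed noise level, but the existing finite-query theory covers only sampling. We determine how much score access can add. We consider teachers whose images have norm at most $R$ and a design on $M$ covariate values with covariance $\Sigma_X$. At each value, an adaptive procedure may use on average $K\ge0$ samples and $J\ge4$ exact score evaluations at one noise level $\tau$. When the image dimension is at least a constant multiple of $K+J$, the minimax squared error for the teacher's slope map has order $R^2\operatorname{tr}(\Sigma_X^{-1})/\{MJ(K+J)\}$, with constants depending only on $R/\tau$. For $\tau\ge R$, this dependence is $(R/\tau)^4$ up to absolute constants. Thus, scores at one noise level square the Monte Carlo rate in the budget per covariate value, and they can do no better. The upper bound holds in every dimension and allows $K=0$, but it uses unrestricted computation and precision. When samples outnumber score evaluations by a constant factor, a closed-form unbiased estimator attains the same rate for fixed $R/\tau$.

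## 1 Introduction

Imaging studies often ask which parts of an image change with a covariate, and they answer with the slope maps of a regression of images on covariates (Zhang et al., 2023). Lee and Park (2026) define such maps from a conditional image generator, called the teacher, and estimate them by querying it. With $K$ teacher samples at each of $M$ covariate values, the Monte Carlo part of their squared error has order $1/(MK)$. They show that this order cannot be improved in a Gaussian model in which only samples are observed.

A diffusion teacher offers more than samples. Through Tweedie's formula, its score gives the conditional mean of a clean image given a noisy one (Efron, 2011). The largest empirical gain reported by Lee and Park comes from evaluating this denoiser at a single noise level. Their risk bounds do not cover this access, and they point out that the denoised images need not average to the teacher mean. Other existing theory does not determine its value either. Score-based control variates improve on Monte Carlo by an exponent that vanishes as the dimension grows (Oates et al., 2019). Recent query lower bounds for diffusion models concern sampling and rely on inexact or finitely encoded scores (Xun and Price, 2026; Chen et al., 2026; Liu, 2026).

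We settle the question for teachers with images of norm at most $R$ and a finite design with covariance $\Sigma_X$. Suppose that each covariate value receives on average $K$ samples and $J\ge4$ exact score evaluations at noise level $\tau$. For fixed $R/\tau$ and image dimension at least a constant multiple of $K+J$, the minimax squared error for the slope map has order

$$
\frac{R^2\operatorname{tr}(\Sigma_X^{-1})}{M\,J\,(K+J)}. \tag{1}
$$

First, we prove the lower bound in (1) for every adaptive procedure, with arbitrary query points and real-valued answers. We construct bounded teachers whose exact score reveals only one product with a hidden matrix, while their mean depends on the scale of that matrix. An inverse Wishart prior lets us control the information in samples and scores together.

Second, we prove the matching upper bound in every dimension and without a logarithmic factor. The main step recovers a mixture of $j$th powers of linear forms from $O(jN)$ gradient evaluations, with an error of order $N^{-1/2}$ that does not depend on the dimension. This step extends the $1/N$ rate of Hutch++ trace estimation (Meyer et al., 2021) from positive semidefinite quadratic forms to such mixtures of every degree. The resulting procedure is efficient in queries but not in computation.

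Third, we give a closed-form unbiased estimator that attains (1) when samples are plentiful and is stable under score error. We also show that the restriction on noise levels is needed: exact queries at $J$ distinct levels, bounded away from zero, give an error that decays faster than exponentially in $J$.

Sections 2 and 3 fix the notation and the query model. Section 4 develops the estimators, and Section 5 states the minimax bounds. Related work, limitations, and all proofs appear in the appendices.

## 2 Notation

An image is represented by its $q$ coefficients in an orthonormal spatial basis. Its spatial $L^2$ norm is then the Euclidean norm $\|\cdot\|$, and the norm of a tuple of maps is the Frobenius norm $\|\cdot\|_F$. Let $Z\sim N(0,I_q)$ have density $\gamma$. Let $\mathcal P_R$ be the set of distributions on the closed ball of radius $R$ in $\mathbb R^q$, and let $\mu_P$ be the mean of $P$. The letters $c$ and $C$ denote positive absolute constants that need not be the same at each occurrence.

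## 3 Problem setup

### 3.1 Teacher class and target

Let the target design be uniform on distinct points $x_1,\dots,x_M\in\mathbb R^p$, with mean $\bar x$ and nonsingular covariance $\Sigma_X$. A factorial design over binary attributes is an example. A teacher is a tuple $(P_1,\dots,P_M)\in\mathcal P_R^M$, where $P_m$ is the image distribution at $x_m$. The mean-distilled slope map of Lee and Park (2026) is

$$
\beta^\star=\sum_{m=1}^M\kappa_m\mu_{P_m}^\top,\qquad
\kappa_m=\frac{\Sigma_X^{-1}(x_m-\bar x)}{M},\qquad
\sum_{m=1}^M\|\kappa_m\|^2=\frac{\operatorname{tr}(\Sigma_X^{-1})}{M}. \tag{2}
$$

The error in estimating $\beta^\star$ corresponds to the teacher Monte Carlo term in their error decomposition.

### 3.2 Query model and minimax risk

Fix $\tau>0$ and put $\rho=R/\tau$. A *sample query* at $x_m$ returns an independent draw from $P_m$. A *score query* at $x_m$ takes any $y\in\mathbb R^q$ and returns the score $u_m(y)$ of $P_m*N(0,\tau^2I_q)$. Equivalently, it returns the denoised image $y+\tau^2u_m(y)$.

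A procedure may be randomized, may base each query on all earlier answers, and must stop almost surely. For integers $K$ and $J$, it has *budget* $(K,J)$ if, for every teacher and every $m$, the expected numbers of sample and score queries at $x_m$ are at most $K$ and $J$. Define

$$
\mathcal R(K,J)=\inf_{\widehat\beta}\ \sup_{(P_m)\in\mathcal P_R^M}\mathbb E\|\widehat\beta-\beta^\star\|_F^2,
$$

where the infimum is over procedures with budget $(K,J)$.

## 4 Score-corrected distillation

By (2), it suffices to estimate one mean $\mu_P$ at a time. In this section we divide images by $\tau$, so that $\tau=1$ and $P\in\mathcal P_\rho$. Put

$$
e_v(y)=\exp\{\langle v,y\rangle-\|v\|^2/2\},\qquad
L_P=\int e_v\,P(\mathrm dv),\qquad
D_P=\nabla\log L_P .
$$

The noised teacher has density $L_P\gamma$ and denoiser $D_P$, and $\|D_P\|\le\rho$. Both estimators below fit a pilot approximation of the teacher and then apply Monte Carlo only to its residual.

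### 4.1 A pilot from samples

Let $Q$ be the empirical distribution of $K$ teacher samples, and define

$$
T_Q(y)=I_q+\frac1{L_Q(y)}\int (v-\mu_Q)v^\top\Big\{\int_0^1e_{tv}(y)\,\mathrm dt\Big\}Q(\mathrm dv).
$$

This matrix field is a Stein kernel of the noised pilot. Let $\tilde Y_1,\dots,\tilde Y_J$ be further teacher samples, each with independent standard Gaussian noise added, and put

$$
\widehat\mu=\mu_Q+\frac1J\sum_{i=1}^JT_Q(\tilde Y_i)\{D_P(\tilde Y_i)-D_Q(\tilde Y_i)\}. \tag{3}
$$

**Proposition 1.** *Let $K,J\ge1$. For every $q$ and every $P\in\mathcal P_\rho$, the estimator (3), which uses $K+J$ samples and $J$ score queries, is unbiased and satisfies*

$$
\mathbb E\|\widehat\mu-\mu_P\|^2\le\frac{C\rho^2e^{C\rho^2}}{KJ}.
$$

*If $D_P$ is replaced by a function $\widehat D$ with $\mathbb E\|\widehat D(\tilde Y_1)-D_P(\tilde Y_1)\|^2\le\epsilon^2$, the estimator changes by at most $Ce^{C\rho^2}\epsilon$ in expected norm.*

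### 4.2 A pilot from scores alone

When $K<J$, the scores must supply the pilot. We obtain it from the homogeneous Taylor components of $L_P$. Up to scaling, the component of degree $j$ belongs to

$$
\mathcal F_j=\Big\{y\mapsto\int\langle v,y\rangle^j\,\pi(\mathrm dv):\ \pi\in\mathcal P_1\Big\}.
$$

Its gradient at a point can be computed to any accuracy from $j$ exact score queries. Write $\mathcal E(w)=\mathbb E\|\nabla w(Z)\|^2$.

**Proposition 2.** *For all integers $j,N,q\ge1$, there is a randomized adaptive procedure that evaluates the gradient of an unknown $f\in\mathcal F_j$ at no more than $10jN$ points and returns $g\in\mathcal F_j$ with*

$$
\mathbb E\,\mathcal E(f-g)\le C^jj!/N .
$$

*The bound remains valid if each evaluation has an error of norm at most $\epsilon$, for a sufficiently small $\epsilon=\epsilon(j,N)>0$.*

Thus, gradient evaluations give the same rate in $N$ as independent draws from the unknown mixing distribution $\pi$. Averaging $f-g$ at $N$ further Gaussian points estimates $\mathbb Ef(Z)$ with root mean squared error $C^j\sqrt{j!}/N$. For $j=2$, this integral is the trace of a positive semidefinite matrix.

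## 5 Finite-query theory

### 5.1 Minimax risk at one noise level

The first theorem limits every way of combining samples with scores at level $\tau$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $R,\tau>0$, $K\ge0$, $J\ge1$, and $q\ge C(K+J)$,*

$$
\mathcal R(K,J)\ \ge\ c\min(\rho,1)^4\,\frac{R^2\operatorname{tr}(\Sigma_X^{-1})}{MJ(K+J)} .
$$

The second theorem shows that this limit is attained.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $R,\tau>0$, $K\ge0$, $J\ge4$, and $q\ge1$, some unbiased procedure with budget $(K,J)$ satisfies, for every teacher in $\mathcal P_R^M$,*

$$
\mathbb E\|\widehat\beta-\beta^\star\|_F^2\ \le\ C\rho^4e^{C\rho^2}\,\frac{R^2\operatorname{tr}(\Sigma_X^{-1})}{MJ(K+J)} .
$$

Where both theorems apply, they agree up to absolute constants for $\tau\ge R$ and up to a function of $\rho$ otherwise. For fixed $\rho$ and large $q$, an error of $\epsilon R$ in one conditional mean therefore costs order $1/\epsilon$ queries, compared with the classical $1/\epsilon^2$ for samples alone. Samples do not change the rate until they outnumber the score queries. Beyond that point, the two budgets multiply.

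**Remark 1.** Moving queries between covariate values does not improve the rate for a balanced design. If all $\|\kappa_m\|$ are equal, as in a full binary factorial design, Theorem 1 also holds when only the expected totals $MK$ and $MJ$ are constrained.

### 5.2 Access to many noise levels

The following interpolation bound shows that Theorem 1 cannot hold for an unrestricted choice of noise levels.

**Proposition 3.** *Let $\tau_1,\dots,\tau_J>0$ be distinct. If $P,P'\in\mathcal P_R$ have the same score at $y=0$ at each of these noise levels, then*

$$
\|\mu_P-\mu_{P'}\|\le\frac{2R}{J!}\prod_{i=1}^J\frac{R^2}{\tau_i^2}.
$$

Hence the mean of any member of $\mathcal P_R$ consistent with these $J$ exact answers has at most this error.

## A Additional related work

**Control variates.** Integrating an approximation exactly and its residual by Monte Carlo goes back to Bakhvalov (1959). Oates et al. (2017) build the approximation from scores. For smoothness $s$ in dimension $q$, rates of the form $n^{-1/2-s/q}$ are known (Oates et al., 2019; Leluc et al., 2023). We use the Gaussian mixture structure of a noised teacher to obtain a gain that does not shrink with $q$. Stein kernels are used as in Ledoux et al. (2015), and the debiasing step is that of Rhee and Glynn (2015).

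**Trace estimation.** The quadratic case of Proposition 2 corresponds to the low-rank step of Hutch++ (Meyer et al., 2021). For higher degrees, the existence of an $N$-term approximation with error of order $N^{-1/2}$ is Maurey's lemma (Barron, 1993). The difficulty is to attain this accuracy from $O(N)$ queries. Our proof uses a small-ball argument (Koltchinskii and Mendelson, 2015) and medians of means on blocks of eigenvectors, in the spirit of Lugosi and Mendelson (2024).

**Query lower bounds.** Bounding adaptive matrix-vector algorithms through Schur complements of Wishart matrices is due to Braverman et al. (2020). Jiang et al. (2021) and Meyer and Avron (2023) apply this type of argument to traces, and Chewi et al. (2024) apply it to Gaussian sampling. Lemma 2 follows this line. The additions here are the reduction from the exact score of a bounded teacher and the joint treatment of samples and products, which gives the factor $J(K+J)$. The bounds of Xun and Price (2026), Chen et al. (2026), and Liu (2026) allow all noise levels but do not cover exact real-valued answers.

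## B Limitations

The procedure in Theorem 2 uses small finite differences and an exhaustive optimization. It establishes a query complexity and is not proposed as a practical algorithm. Only Proposition 1 includes a guarantee under mean squared score error. For $\tau<R$, our two bounds differ by a factor that is exponential in $\rho^2$, and we do not determine the correct dependence on $\rho$. Theorem 1 requires the dimension to grow with the budget. We leave open the minimax rate for a fixed number of noise levels greater than one. All results concern the teacher's own map on a finite design, so teacher bias and the error from sampling a continuous design remain separate.

## C Proofs

Except in Section C.7, we rescale so that $\tau=1$ and $R=\rho$. Squared errors in the original units are larger by the factor $\tau^2$.

### C.1 Proof of Proposition 1

Condition on $Q$. Put $h=L_P/L_Q$ and $H(v)=\mathbb Eh(Z+v)$. Since $\|\nabla\log h\|\le2\rho$, both $h$ and $\nabla h$ grow at most exponentially. A change of variables and Gaussian integration by parts give

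$$
\nabla H(v)=\mathbb E\{e_v(Z)\nabla h(Z)\}=\mathbb E\{Zh(Z+v)\}.
$$

Because $L_P(D_P-D_Q)=L_Q\nabla h$, each summand in (3) has expectation

$$
\begin{aligned}
\mathbb E\{(L_QT_Q\nabla h)(Z)\}
&=\int\big[\nabla H(v)+(v-\mu_Q)\{H(v)-H(0)\}\big]Q(\mathrm dv)\\
&=\int\mathbb E\{(Z+v-\mu_Q)h(Z+v)\}\,Q(\mathrm dv)\\
&=\int(y-\mu_Q)L_P(y)\gamma(y)\,\mathrm dy=\mu_P-\mu_Q .
\end{aligned}
$$

Thus $\widehat\mu$ is unbiased conditionally on $Q$.

Let $Y_1,\dots,Y_K$ be the pilot samples. Then $D_Q-D_P=\xi/L_Q$, where

$$
\xi(y)=\frac1K\sum_{k=1}^Ke_{Y_k}(y)\{Y_k-D_P(y)\}.
$$

For fixed $y$, the summands are independent and centered, so $\mathbb E\|\xi(y)\|^4\le3K^{-2}(2\rho)^4\,\mathbb Ee_{Y_1}(y)^4$. For every real $a$, we have $\mathbb Ee_v(Z)^a=\exp\{a(a-1)\|v\|^2/2\}$. By the inequalities of Jensen and Hölder, each fixed moment of $L_P(Z)$, $L_Q(Z)^{-1}$, and $\|T_Q(Z)\|_{\mathrm{op}}$ is therefore at most $Ce^{C\rho^2}$, uniformly in $Q$. Cauchy–Schwarz now gives

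$$
\mathbb E\|\widehat\mu-\mu_P\|^2
\le\frac1J\,\mathbb E\big\{(L_PL_Q^{-2}\|T_Q\|_{\mathrm{op}}^2\|\xi\|^2)(Z)\big\}
\le\frac{C\rho^2e^{C\rho^2}}{KJ}.
$$

Replacing $D_P$ by $\widehat D$ changes (3) in expected norm by at most $\epsilon\{\mathbb E\|T_Q(\tilde Y_1)\|_{\mathrm{op}}^2\}^{1/2}\le Ce^{C\rho^2}\epsilon$. ∎

### C.2 Auxiliary lemma for Proposition 2

We use three standard facts about polynomials $w,w'$ of degree at most $j$ (Janson, 1997). Let $W_i(w)=\mathbb E\nabla^iw(Z)$, viewed as a symmetric $i$-linear form, and let $\mathcal E(w,w')=\mathbb E\langle\nabla w(Z),\nabla w'(Z)\rangle$.

First, the Hermite expansion gives

$$
\mathbb E\{w(Z)w'(Z)\}=\sum_{i=0}^j\frac{\langle W_i(w),W_i(w')\rangle}{i!},\qquad
\mathcal E(w,w')=\sum_{i=1}^j\frac{i\,\langle W_i(w),W_i(w')\rangle}{i!}. \tag{4}
$$

In particular, $\operatorname{Var}w(Z)\le\mathcal E(w)\le j\,\mathbb Ew(Z)^2$.

Second, hypercontractivity gives

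$$
\|w(Z)\|_{L^4}\le3^{j/2}\|w(Z)\|_{L^2}. \tag{5}
$$

Third, let $\mathbf u=(u_1,\dots,u_i)$ consist of vectors of norm at most one. The polynomial $h_{\mathbf u}=(-1)^{i-1}\gamma^{-1}\partial_{u_1}\cdots\partial_{u_{i-1}}\gamma$ has degree at most $i-1$ and satisfies

$$
W_i(w)(\mathbf u)=\mathbb E\{h_{\mathbf u}(Z)\langle\nabla w(Z),u_i\rangle\},\qquad
\mathbb Eh_{\mathbf u}(Z)^2\le(i-1)!. \tag{6}
$$

**Lemma 1.** *Let $f\in\mathcal F_j$ be unknown, let $g\in\mathcal F_j$ be known, and let $t\ge0$ be an integer. From $(4j+1)2^t$ evaluations of $\nabla f$, each with error at most $\epsilon$, one can construct $g'\in\mathcal F_j$ with*

$$
\mathbb E\,\mathcal E(f-g')\le C^j\sqrt{j!\,2^{-t}\mathcal E(f-g)}+C_{j,t}\,\epsilon,
$$

*where $C_{j,t}$ depends only on $j$ and $t$.*

*Proof.* Put $w=f-g$, $S=\mathbb E\{\nabla w(Z)\nabla w(Z)^\top\}$, $\delta^2=\operatorname{tr}S=\mathcal E(w)$, and $n=2^t$. We first take $\epsilon=0$.

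*Step 1: nested subspaces.* Let $H_1,\dots,H_n$ be the values of $\nabla w$ at independent standard Gaussian points. Let $\widehat S=n^{-1}\sum_kH_kH_k^\top$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, extended by zeros. For $0\le l\le t$, let $V_l$ be spanned by its leading $\min(2^l-1,q)$ eigenvectors, and put $V_{t+1}=\mathbb R^q$. For $1\le l\le t+1$, define

$$
s_l=\sup\{u^\top Su:\ u\perp V_{l-1},\ \|u\|\le1\}.
$$

Also put

$$
\xi=\sup_{\|u\|\le1}\Big|\frac1n\sum_{k=1}^n|\langle H_k,u\rangle|-\mathbb E|\langle H_1,u\rangle|\Big|.
$$

Let $\varepsilon_k$ be independent random signs. Symmetrization and the contraction principle each cost a factor of two in $L^2$ (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Hence

$$
\mathbb E\xi^2\le16\,\mathbb E\Big\|\frac1n\sum_k\varepsilon_kH_k\Big\|^2=\frac{16\delta^2}n.
$$

For $X=\langle\nabla w(Z),u\rangle$, Hölder's inequality gives $\|X\|_{L^2}^3\le\|X\|_{L^1}\|X\|_{L^4}^2$, so (5) gives $\|X\|_{L^2}\le3^j\|X\|_{L^1}$. It follows that

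$$
(u^\top Su)^{1/2}\le3^j\{(u^\top\widehat Su)^{1/2}+\xi\}\qquad\text{for all }\|u\|\le1,
$$

and therefore $s_l\le2\cdot9^j(\lambda_{2^{l-1}}+\xi^2)$. Monotonicity of the eigenvalues gives $\sum_l2^l\lambda_{2^{l-1}}\le4\operatorname{tr}\widehat S$. Also, $\sum_{l\le t+1}2^l\le4n$. Thus

$$
\mathbb E\sum_{l=1}^{t+1}2^ls_l\le C^j\delta^2 . \tag{7}
$$

*Step 2: estimation on each subspace.* Condition on Step 1. Fix $1\le i\le j$ and $1\le l\le t$. Let $\mathcal N_{il}$ consist of the tuples $\mathbf u$ whose first $i-1$ entries lie in a $1/2$-net of the unit ball of $V_l$ and whose last entry lies in a $1/2$-net of the unit ball of $V_l\cap V_{l-1}^\perp$. We may take $|\mathcal N_{il}|\le5^{j2^l}$. Define $\mathcal N_{i,t+1}$ in the same way, with the full unit balls in place of nets.

Evaluate $\nabla w$ at $4jn$ new Gaussian points, which serve for all $i$ and $l$. For $l\le t$, divide them into $B=4j2^l$ blocks of size $2^{t-l}$. For $\mathbf u\in\mathcal N_{il}$, let $\widehat W_{il}(\mathbf u)$ be a median of the block averages of the integrand in (6). By Cauchy–Schwarz, (5), and (6), each block average has variance at most

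$$
\sigma_{il}^2=9^j\,i!\,2^{l-t}s_l .
$$

The median errs by more than $x\sigma_{il}$ only if at least $B/2$ blocks do. By Chebyshev's inequality, this has probability at most $2^Bx^{-B}$. Since $|\mathcal N_{il}|\le(3/2)^B$, the largest error over $\mathcal N_{il}$ exceeds $x\sigma_{il}$ with probability at most $(3/x)^B$. As $B\ge8$, its second moment is at most $C\sigma_{il}^2$. For $l=t+1$, set $\widehat W_{il}=0$. The same bound then follows from (6) and Cauchy–Schwarz.

For an array $U=(U_{il}(\mathbf u))$, define the seminorm

$$
\|U\|_*^2=\sum_{i=1}^j\frac1{i!}\sum_{l=1}^{t+1}\sup_{\mathbf u\in\mathcal N_{il}}U_{il}(\mathbf u)^2 .
$$

Let $W(w)$ be the array with entries $W_i(w)(\mathbf u)$. The preceding bounds and (7) give

$$
\mathbb E\|\widehat W-W(w)\|_*^2\le C^j2^{-t}\delta^2 . \tag{8}
$$

Choose $g'$ to minimize $\|\widehat W-W(g'-g)\|_*$ over the compact set $\mathcal F_j$, and put $w'=f-g'$. Since $f$ is feasible, the triangle inequality gives

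$$
\|W(w')\|_*\le2\|\widehat W-W(w)\|_* . \tag{9}
$$

*Step 3: the error of the new pilot.* Let $v$ be a unit vector, let $\Pi_l$ be the projection onto $V_l$, and put $v_l=(\Pi_l-\Pi_{l-1})v$. For a symmetric $i$-linear form $U$,

$$
U(v,\dots,v)=\sum_{l=1}^{t+1}\{U(\Pi_lv,\dots,\Pi_lv)-U(\Pi_{l-1}v,\dots,\Pi_{l-1}v)\}.
$$

Each difference is a sum of $i$ terms with one argument equal to $v_l$ and the others in the unit ball of $V_l$. Passing from a ball to its $1/2$-net costs a factor of two per argument. Since $\sum_l\|v_l\|^2=1$,

$$
|U(v,\dots,v)|\le i2^i\sum_l\|v_l\|\sup_{\mathcal N_{il}}|U|
\le i2^i\Big(\sum_l\sup_{\mathcal N_{il}}U^2\Big)^{1/2}. \tag{10}
$$

Let $\phi_v(y)=\langle v,y\rangle^j$. Then $W_i(\phi_v)=\alpha_iv^{\otimes i}$ for scalars with $\sum_i\alpha_i^2/i!=\mathbb E\phi_v(Z)^2\le2^jj!$. By (4), (10), and Cauchy–Schwarz,

$$
|\mathcal E(w',\phi_v)|\le C^j\sqrt{j!}\,\|W(w')\|_* .
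$$

Homogeneity extends this bound to $\|v\|\le1$. Both $f$ and $g'$ are mixtures of the functions $\phi_v$, so $\mathcal E(w')\le2\sup_{\|v\|\le1}|\mathcal E(w',\phi_v)|$. Taking expectations and using (8) and (9) proves the lemma for $\epsilon=0$.

*Step 4: evaluation errors.* If $\widehat S$ is formed from perturbed values, Step 1 holds with $\xi+\epsilon$ in place of $\xi$ and with $\mathbb E\operatorname{tr}\widehat S\le2\delta^2+2\epsilon^2$. In Step 2, each median moves by at most $\epsilon$ times the largest value of $|h_{\mathbf u}|$ at the $4jn$ points. The number of medians is bounded in terms of $j$ and $t$. By (6), inequality (8) therefore holds with an added term $C_{j,t}\epsilon^2$, and Step 3 is unchanged. ∎

### C.3 Proof of Proposition 2

Start from $g_0=0$. Obtain $g_{t+1}$ from $g_t$ by Lemma 1 with parameter $t$ and new randomness. Put $d_t=\mathbb E\,\mathcal E(f-g_t)$. For a number $A=C^j\sqrt{j!}$, we have $d_0\le j2^jj!\le A^2$, and Jensen's inequality gives

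$$
d_{t+1}\le A\sqrt{2^{-t}d_t}+C_{j,t}\epsilon .
$$

Stop at the first $t$ with $2^t\ge N$. Choose $\epsilon$ so that $C_{j,t}\epsilon\le4A^22^{-t}$ in every round. Induction gives $d_t\le16A^22^{-t}$. The number of evaluations is at most $(4j+1)2^t\le10jN$. ∎

### C.4 Auxiliary lemmas for Theorem 1

For $\Psi\succ0$ and $d\ge k$, the inverse Wishart law $\mathrm{IW}_k(\Psi,d)$ has density

$$
c_{k,d}\det(\Psi)^{d/2}\det(A)^{-(d+k+1)/2}\exp\{-\operatorname{tr}(\Psi A^{-1})/2\}
$$

on positive definite $k\times k$ matrices. If $G$ is a $k\times d$ standard Gaussian matrix, then $(GG^\top)^{-1}\sim\mathrm{IW}_k(I_k,d)$. Two further properties follow from the density. If $A\sim\mathrm{IW}_k(\Psi,d)$, then $sA\sim\mathrm{IW}_k(s\Psi,d)$. Given $n$ independent observations $z_i'\sim N(0,A)$, the conditional law of $A$ is $\mathrm{IW}_k(\Psi+\sum_iz_i'z_i'^\top,d+n)$.

**Lemma 2.** *Let $A\sim\mathrm{IW}_k(s\Psi,d)$, where $\Psi$ is known, $\eta>0$, and $s\in\{1,1+\eta\}$. Suppose that a deterministic procedure observes $N<k$ adaptively chosen products $A\theta$. The Kullback–Leibler divergence of its transcript under $s=1$ from its transcript under $s=1+\eta$ is at most $\eta^2N(d+N)/4$.*

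*Proof.* We use induction on $N$. The case $N=0$ is immediate, and a zero query can be omitted. After a rotation and a rescaling of the query, the first query is the first basis vector $e_1$. Write

$$
A=\alpha\begin{pmatrix}1\\ \omega\end{pmatrix}\begin{pmatrix}1\\ \omega\end{pmatrix}^{\!\top}+\begin{pmatrix}0&0\\0&A'\end{pmatrix},\qquad B=(-\omega,\ I_{k-1}).
$$

The first answer is equivalent to $(\alpha,\omega)$. Given this answer, each later product can be computed from one product with $A'$. We have $\det A=\alpha\det A'$ and $A^{-1}=\alpha^{-1}e_1e_1^\top+B^\top A'^{-1}B$. The change of variables has Jacobian $\alpha^{k-1}$. Hence the density of $(\alpha,\omega,A')$ is proportional to

$$
\alpha^{-(d-k+3)/2}e^{-s\Psi_{11}/(2\alpha)}\ \det(A')^{-(d+k+1)/2}\exp\{-s\operatorname{tr}(B\Psi B^\top A'^{-1})/2\}.
$$

Thus $1/\alpha$ is independent of $(\omega,A')$ and has a gamma law with shape $(d-k+1)/2$ and rate $s\Psi_{11}/2$. The conditional law of $A'$ is $\mathrm{IW}_{k-1}(sB\Psi B^\top,d+1)$. Integrating out $A'$ shows that the density of $\omega$ is proportional to $\det(B\Psi B^\top)^{-(d+1)/2}$, which does not involve $s$.

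The first answer therefore contributes the divergence

$$
\frac{d-k+1}2\{\eta-\log(1+\eta)\}\le\frac{d\eta^2}4 .
$$

By induction, the remaining answers contribute at most $\eta^2(N-1)(d+N)/4$. The chain rule gives the claim. ∎

**Lemma 3.** *Let $K\ge0$, $J\ge1$, $q\ge C(K+J)$, and $r=\min(\rho,1)$. There is a prior on $\mathcal P_\rho$ with the following property. Every procedure that uses at most $K$ samples and $J$ score queries in expectation under this prior estimates the first coordinate of $\mu_P$ with Bayes squared error at least*

$$
\frac{c\rho^2r^4}{J(K+J)} .
$$

*Proof.* Put

$$
k=C_1(K+J),\qquad \eta=\frac{c_0}{\sqrt{Jk}} .
$$

The absolute constant $c_0\in(0,1]$ is fixed in Step 4, independently of $C_1$. The integer $C_1\ge100$ is then taken sufficiently large. We use $k+1$ image coordinates and set the others to zero.

*Step 1: the teachers.* Fix a probability density $h$ supported in $[-1,0]$ such that $\sqrt h$ is smooth on $\mathbb R$. Let $X\sim h$ and $z\sim N(0,I_k)$ be independent, and put $\zeta=e^Xz/\|z\|$. For $0\prec A\preceq r^2I_k/2$, define

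$$
\widetilde P_A=\tfrac12\,\delta_{(-\rho/2,\,0)}+\tfrac12\,\mathrm{Law}(\rho/2,\ A^{1/2}\zeta),\qquad
P_A(\mathrm dv)\propto e^{\|v\|^2/2}\widetilde P_A(\mathrm dv).
$$

Then $P_A\in\mathcal P_\rho$. The first coordinate of its mean is

$$
\frac\rho2\cdot\frac{b(A)-1}{b(A)+1},\qquad b(A)=\mathbb E\exp(\zeta^\top A\zeta/2)\in[1,2]. \tag{11}
$$

The factor $e^{\|v\|^2/2}$ cancels the factor $e^{-\|v\|^2/2}$ in $e_v$. By rotation invariance of $\zeta$, the denoiser at $y=(y_0,\theta)$ is

$$
D_{P_A}(y)=\nabla_y\log\{e^{-\rho y_0/2}+e^{\rho y_0/2}\psi(\theta^\top A\theta)\},\qquad
\psi(x)=\mathbb E\cosh(\sqrt x\,\zeta_1). \tag{12}
$$

Hence an exact score query can be answered from the single product $A\theta$.

A sample from $P_A$ can be obtained by rejection. Draw a proposal $(v_0,v')\sim\widetilde P_A$ and accept it with probability $\min[1,\exp\{(\|v'\|^2-1)/2\}]$. This probability is at least $1/2$.

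*Step 2: the prior.* Let $G$ be a $k\times16k$ standard Gaussian matrix, and put

$$
A_0=r^2k(GG^\top)^{-1}\sim\mathrm{IW}_k(r^2kI_k,16k).
$$

Let $\mathcal G_0$ be the event that all singular values of $G$ lie in $[2\sqrt k,6\sqrt k]$. It has probability at least $1-2e^{-k/2}$ (Davidson and Szarek, 2001). On this event, $r^2I_k/36\preceq A_0\preceq r^2I_k/4$.

For $G,G'\in\mathcal G_0$, we have $\|GG^\top-G'G'^\top\|_F\le12\sqrt k\,\|G-G'\|_F$, and both inverses have operator norm at most $1/(4k)$. Thus $G\mapsto A_0$ is $(r^2/\sqrt k)$-Lipschitz on $\mathcal G_0$ in Frobenius norm. For $0\preceq A\preceq I_k$,

$$
0\preceq\nabla b(A)=\tfrac12\mathbb E\{\zeta\zeta^\top e^{\zeta^\top A\zeta/2}\}\preceq I_k/k,
$$

so $\|\nabla b(A)\|_F\le1/\sqrt k$. Consequently, $G\mapsto b(A_0)$ is $(r^2/k)$-Lipschitz on $\mathcal G_0$. Extend this function to all $G$ with the same Lipschitz constant, and let $b_*$ be the mean of the extension. The Gaussian Poincaré inequality bounds its variance by $r^4/k^2$. By Chebyshev's inequality, the event

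$$
\mathcal G=\mathcal G_0\cap\{|b(A_0)-b_*|\le10r^2/k\}
$$

has probability at least $0.98$.

The prior draws $A_0$ conditionally on $\mathcal G$, draws $s$ independently and uniformly from $\{1,1+\eta\}$, and uses the teacher $P_A$ with $A=sA_0$. On $\mathcal G$,

$$
b((1+\eta)A_0)-b(A_0)\ge\frac\eta2\,\mathbb E\zeta^\top A_0\zeta\ge\frac{\eta r^2}{72e^2}.
$$

Since $\eta\ge c_0\sqrt{C_1}/k$, the right side exceeds $40r^2/k$ for large $C_1$. The possible values of $b(A)$ under the two choices of $s$ then lie in two half-lines separated by $c\eta r^2$. The derivative of (11) with respect to $b$ is at least $\rho/9$. The corresponding values of the first mean coordinate therefore lie in two half-lines separated by

$$
\Delta=c\rho r^2\eta .
$$

Thresholding an estimate at the middle of this gap gives a test for $s$. Its error probability, multiplied by $\Delta^2/4$, is a lower bound on the Bayes squared error. It remains to show that this probability is at least $0.3$.

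*Step 3: reduction to a conjugate experiment.* Run the test through the proposals and products of Step 1. We make three changes.

First, stop with an arbitrary answer if the test would use more than $n=100K$ proposals or more than $N=50J$ products. It uses at most $2K$ proposals and $J$ products in expectation. By Markov's inequality, stopping changes the error probability by at most $0.04$. Formula (12) and the rejection rule make sense for every $A\succ0$. We extend the stopped test arbitrarily to any transcript on which it was undefined.

Second, remove the conditioning on $\mathcal G$. This changes the error probability by at most $0.02$.

Third, replace $\zeta$ in each proposal by $\zeta'=e^Xz/\sqrt k$. Both vectors have a uniform direction that is independent of their length. Their log lengths are $X$ and $X+\xi$, where $\xi=\frac12\log(\|z\|^2/k)$ is independent of $X$. The moments of a log chi-squared variable satisfy $|\mathbb E\xi|+\mathbb E\xi^2\le C/k$. Taylor's formula gives

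$$
\|\mathbb Eh(\cdot-\xi)-h\|_{L^1}\le|\mathbb E\xi|\,\|h'\|_{L^1}+\tfrac12\mathbb E\xi^2\,\|h''\|_{L^1}\le C/k .
$$

The replacement therefore changes the error probability by at most $Cn/k$, which is at most $0.02$ for large $C_1$.

*Step 4: the conjugate experiment.* Let $(X_i,z_i)$, $i\le n$, be the variables used for the proposals. Reveal at the outset the two families

$$
X_i'=X_i+\tfrac12\log s,\qquad z_i'=A_0^{1/2}z_i .
$$

Since $A^{1/2}\zeta_i'=e^{X_i'}z_i'/\sqrt k$, these families and independent random numbers determine all proposals and acceptance decisions.

Given $s$, the family $(X_i')$ is independent of $A_0$ and $(z_i')$. Because $\sqrt h$ is smooth, the two laws of $(X_i')$ have squared Hellinger distance at most $Cn\eta^2$. Their total variation distance is at most $C\eta\sqrt n\le Cc_0$, since $n\le k$.

The law of $(z_i')$ does not depend on $s$. Conditionally on $s$ and both families,

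$$
A\sim\mathrm{IW}_k(s\Psi,16k+n),\qquad \Psi=r^2kI_k+\sum_iz_i'z_i'^\top .
$$

Condition also on all auxiliary randomness. As $N<k$, Lemma 2 bounds the divergence between the two laws of the products by

$$
\frac{\eta^2}4\,50J\,(16k+n+50J)\le Cc_0^2 .
$$

By Pinsker's inequality, the two laws of all observations are within $Cc_0$ in total variation, where $C$ does not depend on $C_1\ge100$. Fix $c_0$ so that this distance is at most $0.2$. Every test in the modified experiment then has error probability at least $0.4$. By Step 3, the original test has error probability at least $0.32$. ∎

### C.5 Proof of Theorem 1 and Remark 1

Draw $P_1,\dots,P_M$ independently from the prior in Lemma 3. Let $\vartheta_m$ be the first coordinate of $\mu_{P_m}$. Let $\mathcal T$ be the final transcript, including the randomness of the procedure.

Given the past, each answer depends on only one of the $P_m$ and on fresh sampling randomness. Each update therefore changes only one factor of the posterior. By induction, the $P_m$ remain independent after any fixed number of queries. The procedure stops almost surely, so they are also independent given $\mathcal T$. Keeping only the first image coordinate in (2), we obtain

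$$
\mathbb E\|\widehat\beta-\beta^\star\|_F^2\ge\sum_{m=1}^M\|\kappa_m\|^2\,\mathbb E\operatorname{Var}(\vartheta_m\mid\mathcal T).
$$

Fix $m$. A procedure with access only to $P_m$ can draw the other distributions from the prior, simulate $\mathcal T$, and report $\mathbb E(\vartheta_m\mid\mathcal T)$. It meets the budget in Lemma 3, so

$$
\mathbb E\operatorname{Var}(\vartheta_m\mid\mathcal T)\ge\frac{c\rho^2r^4}{J(K+J)}.
$$

Summing with (2) and restoring the factor $\tau^2$ proves Theorem 1.

For Remark 1, use the prior for the budget $(4K,4J)$. By Markov's inequality, at least half of the covariate values meet this budget in expectation under the prior. When all $\|\kappa_m\|$ are equal, these values carry at least half of $\sum_m\|\kappa_m\|^2$. The same argument applies. ∎

### C.6 Proof of Theorem 2

We first estimate one mean $\mu_P$ with at most $K\ge0$ samples and $J\ge1$ score queries on every run. We then remove the bias.

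*Step 1: expansion by degree.* Let $b=1/L_P(0)\ge1$, and let $\widetilde P(\mathrm dv)=b\,e^{-\|v\|^2/2}P(\mathrm dv)$. This is a probability measure. Put

$$
F(y)=bL_P(y)=1+\sum_{j\ge1}\frac{\rho^j}{j!}f_j(y),\qquad
f_j(y)=\int\langle v/\rho,y\rangle^j\,\widetilde P(\mathrm dv).
$$

Then $f_j\in\mathcal F_j$, $\mathbb EF(Z)=b$, and $a:=\mathbb E\nabla F(Z)=b\mu_P$. By parity,

$$
a=D_P(0)+\sum_{j\ge3\text{ odd}}\frac{\rho^j}{j!}\mathbb E\nabla f_j(Z),\qquad
b=1+\sum_{j\ge2\text{ even}}\frac{\rho^j}{j!}\mathbb Ef_j(Z). \tag{13}
$$

*Step 2: evaluation of one component.* The vector $\rho^j\nabla f_j(y)/j!$ is the coefficient of $t^{j-1}$ in

$$
\nabla F(ty)=D_P(ty)\exp\int_0^t\langle D_P(sy),y\rangle\,\mathrm ds .
$$

It is therefore a known polynomial in $y$ and in the derivatives of orders $0,\dots,j-1$ of $t\mapsto D_P(ty)$ at zero. The derivative of order $i$ at any $t$ is a joint cumulant of $v$ and $i$ copies of $\langle v,y\rangle$ under a distribution in $\mathcal P_\rho$. Its norm is bounded in terms of $i$, $\rho$, and $\|y\|$ alone.

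Forward differences at $t=0,h,\dots,(j-1)h$ thus converge to the required derivatives as $h\to0$, uniformly over $P$. Hence $j$ score queries give $\nabla f_j(y)$ to any prescribed accuracy. By Euler's identity $f_j(y)=\langle y,\nabla f_j(y)\rangle/j$, they also give $f_j(y)$ to any prescribed accuracy.

*Step 3: pilots and corrections.* For $j\ge2$, put $N_j=\lfloor J/16^j\rfloor$. Define a pilot $g_j$ as follows.

- If $K\ge J$, draw $Y_1,\dots,Y_K\sim P$ once for all degrees. Put $\omega_k=e^{-\|Y_k\|^2/2}$ and $g_j=\sum_k\omega_k\phi_{Y_k/\rho}/\sum_k\omega_k$, where $\phi_v(y)=\langle v,y\rangle^j$. The functions $\omega_k(\phi_{Y_k/\rho}-f_j)$ are independent and centered, and $e^{-\rho^2/2}\le\omega_k\le1$. Hence $\mathbb E\|f_j-g_j\|_{L^2(\gamma)}^2\le4e^{\rho^2}2^jj!/K$.
- If $K<J$ and $N_j\ge1$, obtain $g_j$ from Proposition 2 with $N=N_j$. Then $\mathbb E\,\mathcal E(f_j-g_j)\le C^jj!/N_j$.
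- If $K<J$ and $N_j=0$, put $g_j=0$. Then $\|f_j-g_j\|_{L^2(\gamma)}^2\le2^jj!$.

Write $\Theta(w)=(\mathbb Ew(Z),\mathbb E\nabla w(Z))$ and $w_j=f_j-g_j$. The vector $\Theta(g_j)$ is known.

If $N_j\ge1$, estimate $\Theta(f_j)$ by adding to $\Theta(g_j)$ the average of $(w_j,\nabla w_j)$ at $N_j$ new Gaussian points. With exact evaluations, the conditional squared error is at most $2\mathcal E(w_j)/N_j$ by (4). In this case $N_j\ge J/(2\cdot16^j)$.

If $N_j=0$, use $\Theta(g_j)$ itself. Its squared error is at most $\|w_j\|_{L^2(\gamma)}^2$ by (4). In this case $J<16^j$.

Take the evaluation errors in Step 2 sufficiently small. In every case, the resulting estimate satisfies

$$
\mathbb E\|\widehat\Theta_j-\Theta(f_j)\|^2\le\frac{C^je^{\rho^2}j!}{J(K+J)} . \tag{14}
$$

Degree $j$ uses at most $11j^2N_j$ score queries, and $\sum_{j\ge2}11j^2/16^j<1/2$. The total is an integer smaller than $J$, which leaves one query for $D_P(0)$.

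Substitute the estimates into (13) to obtain $\widehat a$ and $\widehat b$, and put $\widehat\mu=\widehat a/\max(\widehat b,1)$. Since $b\ge1$ and $\|\mu_P\|\le\rho$,

$$
\|\widehat\mu-\mu_P\|\le\|\widehat a-a\|+\rho|\widehat b-b| .
$$

Cauchy–Schwarz gives $\sum_{i\ge0}x^i/\sqrt{i!}\le\sqrt2\,e^{x^2}$ for $x\ge0$. Minkowski's inequality and (14) then yield

$$
\mathbb E\|\widehat\mu-\mu_P\|^2
\le\frac{e^{\rho^2}}{J(K+J)}\Big\{\sum_{j\ge3}\frac{(C\rho)^j}{\sqrt{j!}}+\rho\sum_{j\ge2}\frac{(C\rho)^j}{\sqrt{j!}}\Big\}^2
\le\frac{C\rho^6e^{C\rho^2}}{J(K+J)} . \tag{15}
$$

*Step 4: removal of the bias.* Now let $J\ge4$, and put $K'=\lfloor K/4\rfloor$ and $J'=\lfloor J/4\rfloor$. Let $\widehat\mu_l$ be the preceding estimator with $2^lK'$ samples and $2^lJ'$ score queries. Since $J'\ge J/8$ and $K'+J'\ge(K+J)/16$, inequality (15) gives

$$
\mathbb E\|\widehat\mu_l-\mu_P\|^2\le4^{-l}V,\qquad V=\frac{C\rho^6e^{C\rho^2}}{J(K+J)} .
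$$

Draw an independent integer $\Lambda\ge0$ with $\mathbb P(\Lambda\ge l)=2^{-3l/2}$, and put

$$
\widetilde\mu=\widehat\mu_0+\sum_{l=1}^\Lambda2^{3l/2}(\widehat\mu_l-\widehat\mu_{l-1}).
$$

The $l$th summand, including the indicator of $\{\Lambda\ge l\}$, has $L^2$ norm at most $3\sqrt V\,2^{-l/4}$. The series therefore converges in $L^2$, its expectation telescopes to $\mu_P$, and $\mathbb E\|\widetilde\mu-\mu_P\|^2\le CV$. Because $\sum_{l\ge0}2^{-l/2}<4$, the expected numbers of samples and score queries are at most $K$ and $J$.

Run this estimator independently at each $x_m$, and put $\widehat\beta=\sum_m\kappa_m\widetilde\mu_m^\top$. The errors are independent and centered, so

$$
\mathbb E\|\widehat\beta-\beta^\star\|_F^2\le CV\sum_m\|\kappa_m\|^2 .
$$

Equation (2) and the identity $\tau^2\rho^6=R^2\rho^4$ give the theorem. ∎

### C.7 Proof of Proposition 3

At noise level $t^{-1/2}$, the denoiser of $P$ at the origin is

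$$
\frac{\int v\,e^{-t\|v\|^2/2}P(\mathrm dv)}{\int e^{-t\|v\|^2/2}P(\mathrm dv)} .
$$

For a unit vector $u$, define

$$
\Phi(t)=\iint\langle v-v',u\rangle\,e^{-t(\|v\|^2+\|v'\|^2)/2}\,P(\mathrm dv)P'(\mathrm dv').
$$

Equality of the denoisers gives $\Phi(\tau_i^{-2})=0$ for $i=1,\dots,J$. Moreover, $\Phi(0)=\langle\mu_P-\mu_{P'},u\rangle$ and $|\Phi^{(J)}(t)|\le2R^{2J+1}$ for $t\ge0$. The remainder formula for polynomial interpolation at the $J$ zeros gives

$$
|\Phi(0)|\le\frac{2R^{2J+1}}{J!}\prod_{i=1}^J\tau_i^{-2}.
$$

Taking the supremum over $u$ proves the claim. ∎
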